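# A Short Proof of the Optimal Ordering for Parallel Search with Stochastically Ordered Yield Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker runs $n$ independent projects without interruption, at most $m$ at a time. Each yields a random reward after a random time. Vishwanath [1987] states that a fixed order maximizes expected discounted utility if rewards are suitably ranked and yield times are ranked either by stochastic dominance or by mean preserving spread. We prove the stochastic dominance case in full, under that paper's assumptions on rewards and utility. One coupling and a counting argument replace its inductive lemmas on the value function. The mean preserving spread case is false, as we show with four projects and $m=2$. It does hold among fixed orders for $m=1$, if discounting is exponential or rewards are independent of yield times.

## 1.0 Introduction

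A firm has $n$ projects to carry out and can work on only $m$ of them at once. Each project takes a random time and then pays a random reward, which may depend on the time taken. Whenever capacity becomes free, the firm must choose the next project. For $m=1$ and exponential discounting, an index rule makes this choice optimally (Gittins [1979]). For $m>1$ the choice also affects how later projects are divided among the machines, and this makes the problem harder.

Vishwanath [1987] gives conditions under which it is optimal to follow a fixed ranking.[1] Rewards must become smaller or riskier down the ranking, and also as the yield time grows. For yield times the theorem offers two alternatives. Either they increase stochastically down the ranking, or they have a common mean and decreasing spread.

This paper gives a short proof of the theorem under the first alternative. **Under the second alternative the theorem is false**, so that part cannot be proved as stated. We give counterexamples and prove a corrected statement for one machine.

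The proof rests on one observation. Suppose projects are handed out from the stochastically shortest to the longest. Compare two schedules, in the first of which a given machine has a head start over the rest. In that schedule the machine collects earlier projects, which are shorter, and leaves longer ones to the rest. It therefore keeps its lead. With a suitable coupling this holds on every sample path.

The closest earlier work is Weber, Varaiya and Walrand [1986]. They prove the result when every project earns the same convex decreasing function of its completion time, and Vishwanath adapts their argument. We keep its outer frame: induct on $n$, exchange the first two projects, and treat the length of one of them as a variable.

The hard part of that argument is an inductive study of how the marginal value of a machine varies with the times at which all the machines become free. Even under stochastic dominance alone it takes three interlocking statements (Lemmas 3(a), 3(c) and 4(a) in Vishwanath [1987]) and a calculation of the jumps at ties. We need none of them. Nor do we need densities for the yield times, an assumption of the 1986 proof that Hwang [2026] removes for Bernoulli jobs by smoothing.

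Two of our tools are standard. Drawing outcomes from prearranged decks is familiar from bandit theory (Lattimore and Szepesvári [2020]), and the monotonicity of sorted workloads goes back to Kiefer and Wolfowitz [1955]. Coupling has also been used for preemptive parallel scheduling under likelihood ratio assumptions (Chang and Righter [1994]). We have not seen the present argument elsewhere.

Section 2 states the model and the theorem. Section 3 treats spreads on one machine, and section 4 gives the counterexamples. Section 5 proves the theorem and does not depend on sections 3 and 4. Section 6 concludes.

## 2.0 The Model and the Main Result

Project $k$, $1\le k\le n$, has yield time $X_k\ge 0$ and reward $Z_k\ge0$, both with finite mean. The pairs $(X_k,Z_k)$ are independent across projects. For $x\geq 0$, let $Z_k(x)$ have the conditional distribution of $Z_k$ given $X_k=x$.

There are $m$ identical machines, first available at times $0\le\tau_1\le\dots\le\tau_m$. Projects are selected one after another. Each starts on the machine that becomes free first and runs to completion. An *order* is a selection sequence fixed in advance. More generally, a *strategy* may base each selection on the pairs $(X_j,Z_j)$ of the projects already selected.

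A reward $z$ received at time $t$ has utility $u(t,z)\ge0$. The objective is the expected total utility $U$. The function $u$ is twice differentiable, subscripts denote partial derivatives, and monotonicity is meant in the weak sense. The assumptions carry Vishwanath's labels.

- **(A.1)** $u$ is convex decreasing in $t$.
- **(A.2)** $u$ is concave increasing in $z$.
- **(A.3)** $u_1$ is convex decreasing in $z$, and concave increasing in $t$.
- **(A.4)** $u_2$ is decreasing in both arguments, $u_{22}$ is increasing in $t$, and $u_{11}$ is decreasing in $t$.

The projects are ranked as follows.[2]

- **(B.1)** For each $k$, as $x$ increases, $Z_k(x)$ either decreases stochastically or undergoes a mean preserving spread.
- **(B.2)** For each $k<n$ and each $x$, $Z_{k+1}(x)$ is either stochastically smaller than $Z_k(x)$ or a mean preserving spread of it.
- **(B.3)** For each $k<n$, $X_k$ is stochastically smaller than $X_{k+1}$.

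The alternative to (B.3) is the following.[3]

- **(B.3)′** For each $k<n$, $X_k$ is a mean preserving spread of $X_{k+1}$. Also, $E[u(x,Z_k(x))]$ is convex decreasing in $x$ for every $k$.

Define the value of starting project $k$ at time $s$, and the marginal cost of delaying that start, by

$$R_k(s)=E[u(s+X_k,Z_k)],\qquad w_k(s)=E[-u_1(s+X_k,Z_k)].$$

Both are finite, since $u$ and $-u_1$ are nonnegative, decreasing in $t$ and concave in $z$, and $E[Z_k]<\infty$. By Tonelli's theorem,

$$R_k(s)-R_k(s')=\int_s^{s'}w_k(t)\,dt,\qquad s\le s'. \tag{1}$$

Under a fixed order, the starting time $S_k$ of project $k$ is independent of $(X_k,Z_k)$. Hence

$$U=\sum_k E[R_k(S_k)]. \tag{2}$$

The next fact is all we need to know about rewards. Its proof is that of Vishwanath's Proposition 1, applied to $-u_1$ in place of $u$.

**Proposition 1:** *Under (A.1)–(A.3) and (B.1)–(B.3), $w_k(s)$ is nonnegative, decreasing in $s$ and decreasing in $k$.*

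**Proof:** The first two properties follow from (A.1). Put $g_k(s,x)=E[-u_1(s+x,Z_k(x))]$. The function $-u_1$ is decreasing in $t$ and concave increasing in $z$. So $g_k(s,x)$ is decreasing in $x$ by (B.1), and in $k$ by (B.2). Therefore

$$w_k(s)=E[g_k(s,X_k)]\ge E[g_{k+1}(s,X_k)]\ge E[g_{k+1}(s,X_{k+1})]=w_{k+1}(s), \tag{3}$$

where the second inequality uses (B.3). ∎

**Theorem:** *Assume (A.1)–(A.3) and (B.1)–(B.3). For all $m$, $n$ and $\tau_1,\dots,\tau_m$, the order $\pi^*=(1,2,\dots,n)$ maximizes $U$ over all strategies, and in particular over all orders.*

The proof is in section 5. It uses neither (A.4) nor the concavity of $u_1$ in $t$.

## 3.0 Case m = 1: Spreads on a Single Machine

On one machine, exchanging two adjacent projects leaves all other starting times unchanged. This saves part of the claim under (B.3)′.

**Proposition 2:** *Let $m=1$, and assume (A.1)–(A.3), (B.1), (B.2) and (B.3)′. Suppose also that either (i) $u(t,z)=e^{-\rho t}\bar u(z)$ with $\rho>0$, or (ii) for each $k$ the distribution of $Z_k(x)$ does not depend on $x$. Then $\pi^*$ is an optimal order.*

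**Proof:** The function $g_k(s,x)$ is convex in $x$. In case (i) it equals $\rho e^{-\rho s}E[u(x,Z_k(x))]$, and in case (ii) convexity follows from (A.3). Hence (3) holds under (B.3)′, and $w_k$ is decreasing in $k$.

Let $j<k$ be adjacent in an order, and condition on the time $s$ at which the first of them starts. By (1) and (2), the gain from running $j$ before $k$ rather than after it is

$$E\int_s^{s+X_k}w_j(t)\,dt-E\int_s^{s+X_j}w_k(t)\,dt\ \ge\ E[R_k(s+X_j)]-E[R_k(s+X_k)].$$

The right side is nonnegative, because $R_k$ is convex and $X_j$ is a mean preserving spread of $X_k$. Thus any order can be sorted into $\pi^*$ without loss. ∎

## 4.0 Examples

Both examples satisfy (A.1)–(A.4), (B.1), (B.2) and (B.3)′, and in both $\pi^*$ is not optimal. The first has two machines, and satisfies both (i) and (ii) of Proposition 2.

**Example 1:** Let $m=2$, $\tau_1=\tau_2=0$, $n=4$ and $u(t,z)=\beta^tz$, with all rewards equal to 1. Let $X_1$ and $X_2$ each equal 1 with probability $1/3$ and 4 with probability $2/3$. Let $X_3=X_4=3$. All four means are 3, and the assumptions hold.[4] The completion times are as follows.

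| $(X_1,X_2)$ | Probability | Order $\pi^*=(1,2,3,4)$ | Order $\pi=(1,3,2,4)$ |
|---|---|---|---|
| (1, 1) | 1/9 | 1, 1, 4, 4 | 1, 2, 3, 5 |
| (1, 4) | 2/9 | 1, 4, 4, 7 | 1, 3, 5, 6 |
| (4, 1) | 2/9 | 1, 4, 4, 7 | 3, 4, 4, 7 |
| (4, 4) | 4/9 | 4, 4, 7, 7 | 3, 4, 7, 7 |

Hence

$$9U(\pi^*)=6\beta+18\beta^4+12\beta^7,$$

$$9U(\pi)=3\beta+\beta^2+9\beta^3+8\beta^4+3\beta^5+2\beta^6+10\beta^7,$$

and

$$9[U(\pi)-U(\pi^*)]=\beta(1-\beta)(2\beta^5-3\beta^3+7\beta^2-2\beta-3).$$

At $\beta=0.95$ the last factor exceeds $0.39$, so $\pi$ is strictly better than $\pi^*$.

The gap in the original argument can be located. Under (B.3)′, its Lemma 3(c) needs $\partial U/\partial\tau_1$ to be concave in $\tau_1$, and this is inferred from pointwise second derivatives. But with one project and two machines, $U=R_1(\min(\tau_1,\tau_2))$. The derivative jumps from $-w_1(\tau_2)$ up to 0 as $\tau_1$ passes $\tau_2$, so it is not concave.

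The second example shows that the extra hypothesis of Proposition 2 cannot simply be dropped.

**Example 2:** Let $m=1$, $n=2$ and $u(t,z)=Ke^{-t}+\beta^tz$, with $\beta=0.9$. Let $X_1$ equal 0 or 2 with equal probability, and let $X_2=1$. Put $Z_k(x)=\phi(x)$, where $\phi$ is smooth and decreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Fix $K$ so large that $Ke^{-x}+\beta^x\phi(x)$ is convex. The assumptions then hold.

The term $\beta^tz$ contributes $\frac12\beta^{\tau_1}(1+\beta+\beta^3)$ to the order $(1,2)$, and $\frac32\beta^{\tau_1+1}$ to the order $(2,1)$. The second amount is larger by $0.0355\,\beta^{\tau_1}$. The term $Ke^{-t}$ contributes between 0 and $2Ke^{-\tau_1}$ to either order. Since $\beta>e^{-1}$, the order $(2,1)$ is strictly better for large $\tau_1$.

## 5.0 Proof of Optimality

We use only (1), (2), (B.3) and the conclusion of Proposition 1, all of which pass to any subset of the projects. If $m=1$, add a machine with $\tau_2=\infty$.

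Fix $k>1$. Let $L$ be the list $(1,\dots,n)$ with $k$ removed, and let $L'$ be $L$ with 1 removed. Replace project $k$ by a *blocker*, which occupies a machine for a fixed time $x\geq0$ and earns nothing. We compare two schedules:

$$\text{I}:\ (\text{blocker},\,1,\,L'),\qquad\qquad \text{II}:\ (1,\,\text{blocker},\,L').$$

The blocker starts at $\tau_1$ in I, and at $T=\min(\tau_1+X_1,\tau_2)\ge\tau_1$ in II. Let $V_{\rm I}(x)$ and $V_{\rm II}(x)$ be the expected utility from the projects that come after the blocker in the order.

In each schedule, call the blocker's machine *red* and the other machines *blue*. A project is red if it runs on the red machine after the blocker, and blue otherwise. In particular, project 1 is blue in II. Once the blocker is placed, ties between machines go to a blue one. This convention affects no starting time. For each schedule put

$$W(x)=\sum_{j\text{ red}}w_j(S_j).$$

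The first lemma says that lengthening the blocker delays the red projects and no others.

**Lemma 1:** *In either schedule, $V(x)-V(x')=\int_x^{x'}E[W(y)]\,dy$ for $x\le x'$.*

**Proof:** Fix the yield times. Each $S_j$ is built from sums, minima and maxima, so it is a continuous function of $x$ with finitely many linear pieces. By the tie rule, a small enough increase in $x$ changes no assignment of projects to machines. So the right derivative of $S_j$ is 1 if $j$ is red and 0 otherwise. Apply (1) on each piece, sum over $j$, and take expectations. ∎

The second lemma is the heart of the proof.

**Lemma 2:** *$E[W_{\rm I}(x)]\ge E[W_{\rm II}(x)]$ for every $x$.*

**Proof:** Let $q_j$ be the quantile function of $X_j$. By (B.3), $q_j$ is increasing in $j$. Take two decks of independent uniform variables on $(0,1)$: a red deck $\xi_1,\xi_2,\dots$ and a blue deck $\eta_1,\eta_2,\dots$. In each schedule, give project $j$ the yield time $q_j(\xi_i)$ if it is the $i$-th red project, and $q_j(\eta_i)$ if it is the $i$-th blue project.

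A project's color is settled before its card is drawn. Within each schedule, therefore, the yield times are independent and have the correct distributions. Since the two schedules use the same decks, we have:

> (∗) Of the two projects that are $i$-th of a given color, one in each schedule, the one with the lower index is no longer than the other.

*We claim that, for every $p$, schedule I has at least as many red projects as II among the first $p$ projects of $L$.*

Suppose this first fails at $p$. Then the $p$-th project is red in II and blue in I, and among the first $p-1$ projects the two schedules have equally many of each color. Consider those $p-1$ projects. Schedule I has never been behind in reds, so its $i$-th red project has an index no higher than in II, and its $i$-th blue project has an index no lower. By (∗), red projects are no longer in I than in II, and blue projects are no shorter. When the $p$-th project is to be placed, two things follow.

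(a) *The red machine is free no later in I than in II.* Its blocker started no later, and it has since received equally many projects, each no longer.

(b) *The earliest blue machine is free no sooner in I than in II.* Project 1 is blue in II, so $p>1$ and both schedules have had a blue project. Let $y\ge y'$ be the lengths of their first blue projects. After these projects and the blocker are placed, the blue machines are free at times

$$(\tau_2+y,\ \tau_3,\dots,\tau_m)\ \text{ in I},\qquad(\max(\tau_1+y',\tau_2),\ \tau_3,\dots,\tau_m)\ \text{ in II}.$$

The first vector dominates the second coordinatewise, and sorting preserves this. Each later blue project adds its length to the first entry of the sorted vector, and that length is no smaller in I. So the domination persists.

In II the red machine is free strictly before every blue machine, since it receives the $p$-th project. By (a) and (b) the same is true in I. So that project is red in I, a contradiction. This proves the claim.

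By the claim, whenever II has an $i$-th red project, I has one with an index no higher. By (∗), applied to the red projects before it, it also starts no later. Proposition 1 now gives $W_{\rm I}(x)\ge W_{\rm II}(x)$ on every sample path. ∎

**Proof of the Theorem:** We use induction on $n$, for all availability times at once. The case $n=1$ is trivial.

Suppose a strategy selects project $k$ first. Given $(X_k,Z_k)$, what remains is a problem with $n-1$ projects and availability times $\tau_1+X_k,\tau_2,\dots,\tau_m$. By induction it is best to continue in increasing order. If $k=1$, this gives $\pi^*$. If $k>1$, it gives $(k,1,L')$. It then suffices to show that $U(k,1,L')\le U(1,k,L')$, because the latter order begins with project 1 and so is no better than $\pi^*$.

By Lemmas 1 and 2, the bounded function $D=V_{\rm II}-V_{\rm I}$ is increasing. Conditioning on $X_k$ gives

$$U(k,1,L')=R_k(\tau_1)+E[V_{\rm I}(X_k)],$$

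$$U(1,k,L')=R_1(\tau_1)+E[R_k(T)]+E[V_{\rm II}(X_k)].$$

Now let the blocker's length be an independent copy $\bar X_1$ of $X_1$. The successive lengths then have the same joint distribution in I and II. So $L'$ earns the same expected utility in both, and project 1 starts in I at a time distributed as $T$. Hence

$$E[V_{\rm I}(\bar X_1)]=E[R_1(T)]+E[V_{\rm II}(\bar X_1)].$$

Combining these three equations with (1),

$$U(1,k,L')-U(k,1,L')=E\int_{\tau_1}^{T}\big[w_1(t)-w_k(t)\big]\,dt\ +\ \Big(E[D(X_k)]-E[D(\bar X_1)]\Big).$$

The first term is nonnegative by Proposition 1. The second is nonnegative because $D$ is increasing and $X_k$ is stochastically larger than $\bar X_1$. ∎

## 6.0 Conclusions

Under (A.1)–(A.3) and (B.1)–(B.3), the fixed ranking is optimal for two reasons, one for each term of the last equation. The better project loses more by waiting. And extra length costs more in the first position than in the second, so the shorter project belongs first. Only the second reason involves the interaction of the machines, and the count in Lemma 2 accounts for it.

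Ranking yield times by spread is not enough on parallel machines, even with equal rewards and exponential discounting. Pinedo and Weiss [1987] show that starting the most variable job first does minimize expected flowtime for certain simple distributions. Finding a general strengthening of (B.3)′ that restores the theorem for $m>1$ is left for further work.

## Footnotes

[1] All statements about this work refer to the August 1987 discussion paper.

[2] $Y$ is stochastically smaller than $Y'$ if $E[f(Y)]\le E[f(Y')]$ for all increasing $f$. Equivalently, the quantile function of $Y$ is nowhere above that of $Y'$. $Y$ is a mean preserving spread of $Y'$ if $E[f(Y)]\ge E[f(Y')]$ for all convex $f$. As in the original paper, both relations allow equal distributions.

[3] The original wording compares $X_k$ with the conditional distribution of $X_{k+1}$ given its reward. That implies the condition stated here, so Proposition 2 covers it. In both examples the two wordings coincide, because $Z_{k+1}$ is constant.

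[4] The ties between projects are inessential. Add independent noise $\pm\varepsilon$, with equal probabilities, to $X_1$ and to $X_3$. For small $\varepsilon>0$ every spread is strict, and by continuity $\pi$ is still strictly better than $\pi^*$.
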